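# Leak-Aware Synthetic Control: The Probability of Overlap When Units See Each Other's Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control methods need *overlap*: the units under control must span the latent factors of the treated units. Ngo et al. (2026) showed that private recommendations can create overlap when units choose their own interventions. We ask what remains possible if each unit's choice, but not its outcome, becomes public with probability $\eta$.

For latent dimension $r$, we show that the answer is governed by $\eta r$. Overlap can be obtained with high probability when $\eta r\to0$. When $\eta r$ is large, the best probability that an incentive-compatible policy can guarantee is $(\eta r)^{-\gamma}$ up to logarithmic factors, even with infinitely many units. We determine $\gamma$ exactly. In particular, every fixed leak rate gives the same exponent as full publicity.

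The decay is caused by correlation in the prior. If effects are independent across latent directions, we find the exact minimax probability of overlap under full publicity, and it is a positive constant. We also find the exact leak rate up to which leaks are harmless in that case.

## 1 Introduction

Synthetic control methods (SCMs) estimate what would have happened to a treated unit by combining the outcomes of *donor* units, which stayed under control (Abadie et al., 2010). In a latent factor model, this works only if the treated unit's latent factor lies in the span of the donors' latent factors. Self-selection can destroy this condition. If a whole subpopulation prefers the treatment, none of its members becomes a donor.

Ngo et al. (2026) restore overlap by *hidden exploration*. A principal recommends control to units that appear to benefit from it, and also to a few randomly chosen units. A unit cannot tell which reason applies to it, so it complies. Their incentive analysis conditions only on the unit's own recommendation.

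In panel data, however, the treatment assignment is often easy to observe. Consider a retail platform that offers a pricing tool to its stores. A store's revenue is confidential, but other stores may notice whether it uses the tool. Each observed choice says something about what the platform knows. The platform needs at least $r$ donors to span $r$ latent dimensions, so it must keep its secret through many such observations. We therefore ask:

> *If each unit's choice becomes public with probability $\eta$, how likely can the principal make overlap?*

We use the incentive parameters of Ngo et al. Each unit initially prefers the treatment by at most $\Delta$. With prior probability at least $\zeta$, the principal's data favor control for that unit by at least $C$. Put

$$
L=1+\frac{\Delta}{C\zeta},\qquad \gamma=\frac{\log(1+\Delta/C)}{\log\frac1{1-\zeta}}.
$$

Here $L$ is the batch size of their algorithm when estimation error vanishes. Our results on the best guaranteed probability of overlap are as follows.

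| Prior | Probability approaches one | For larger leak rates |
|---|---|---|
| Arbitrary | when $\eta r\to 0$ | $(\eta r)^{-\gamma}$, up to powers of $\log(\eta r)$ |
| Independent across directions | exactly when $\eta\le 1/L$ | at least an explicit $w\ge e^{1-L}$, tight for $\eta=1$ and $r\to\infty$ |

For example, take $C=\Delta$ and $\zeta=1/2$. The worst-case probability of overlap is then $1/(\eta r)$ up to logarithms. Under independence, the principal can tolerate $\eta=1/3$ at any rank, and the minimax probability under full publicity is exactly $1/3$.

**Overview of paper.** Section 2 adds leaks to the panel data model. Section 3 proves the impossibility result, using a new inequality for the family of events whose posterior probability ever crosses a threshold. Section 4 gives a policy with the matching exponent, which publishes a sequence of models, each of which may be a decoy drawn from the prior. Section 5 treats independent priors. The appendices contain the full proofs for Sections 4 and 5.

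### 1.1 Related work

**Incentivized exploration.** This literature begins with Kremer et al. (2014), and hidden exploration is due to Mansour et al. (2020). Ngo et al. (2026) brought it to SCMs. Dimension dependence in linear models is studied by Sellke (2023) and Schiffer and Sellke (2025). In these papers, agents do not observe one another's choices.

**Observable choices.** The closest work is Bahar et al. (2016), where identical agents choose between two actions and see their neighbors' choices. They show that exploration survives substantial visibility but can fail under complete visibility. In our terms, that is the case $r=1$. We determine how the optimal success probability decays with the rank, and show that a vanishing leak rate can already drive it to zero. Chakarov et al. (2026) study agents who hold information that the principal cannot see. Our leaks are visible to everyone.

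**Information design and belief martingales.** Haghtalab et al. (2025) study leaked signals in one-shot Bayesian persuasion with a binary state. They show that logarithmically many worst-case leaks can reduce private persuasion to public persuasion. Our problem is dynamic, and its public value must itself be determined.

Aldous and Shkolnikov (2013) count the contestants whose winning probability ever exceeds a threshold. One of their extremal constructions examines contestants one at a time. Our public schemes share that structure, and Lemma 3.2 addresses an analogous question for overlapping events. Releasing information just fast enough to keep a receiver indifferent is also a familiar device in dynamic persuasion (Ely, 2017).

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. Logarithms are natural, and $\mathrm{TV}$ is total variation distance. Intervention $0$ is control and intervention $1$ is treatment.

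### 2.1 Our panel data setting

Unit $i$ has expected outcome $\langle u_t^{(d)},v_i\rangle$ at time $t$ under intervention $d$. Let $\theta^{(d)}\in\mathbb R^r$ be the average of $u_t^{(d)}$ over the post-intervention period, and let $\theta=\theta^{(0)}-\theta^{(1)}$. Unit $i$ gains $\langle v_i,\theta\rangle$ by choosing control.

The latent factors $v_1,v_2,\dots$ are i.i.d. from a distribution $\mathcal D$ that is not concentrated on a proper subspace of $\mathbb R^r$. We model only units that initially prefer treatment. In Ngo et al., the others lie in an orthogonal subspace and cannot serve as their donors.

> **Protocol: Incentivizing overlap with leaks**
>
> For each unit $i=1,2,\dots$:
> 1. The principal observes $v_i$ and recommends $\hat d_i\in\{0,1\}$.
> 2. The unit sees $v_i$, $\hat d_i$ and the public record $R_{i-1}$, and chooses $d_i$.
> 3. The principal observes the unit's post-intervention outcomes.
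> 4. A fresh coin is tossed. With probability $\eta$ the unit *leaks*, and $(i,v_i,d_i)$ is added to the record.

A *donor* is a unit with $d_i=0$. We assume that the pre-intervention time factors span $\mathbb R^r$. The Unit Overlap Assumption of Ngo et al. then holds for a unit under control exactly when its latent factor is in the donors' span.

**Definition 2.1 (Deficit).** The *deficit* is $\mathrm{Def}=r-\dim\operatorname{span}\{v_i:d_i=0\}$. *Overlap* is the event $\mathrm{Def}=0$.

To isolate incentives, we set estimation error aside. The principal reads $v_i$ from the pre-intervention outcomes. It also knows $\theta^{(1)}$ from a silent first stage, during which every unit takes the treatment and the choices reveal nothing. These idealizations only strengthen our impossibility results.

### 2.2 Recommendations and beliefs

The pair $(\theta^{(0)},\theta^{(1)})$ has an integrable common prior and is independent of the arrivals. Let

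$$
\mu=\mathbb E\theta,\qquad Z=\mathbb E[\theta\mid\theta^{(1)}].
$$

Fix $C,\Delta>0$ and $\zeta\in(0,1)$. An *instance* is a prior and a distribution $\mathcal D$ that satisfy the following.

**Assumption 2.2 (Fighting chance).** For $\mathcal D$-almost every $v$,

$$
-\Delta\le\langle v,\mu\rangle<0
\qquad\text{and}\qquad
\Pr[\langle v,Z\rangle\ge C]\ge\zeta.
$$

When $\theta^{(0)}$ and $\theta^{(1)}$ are independent, this is the noiseless form of the condition used by Ngo et al.

**Definition 2.3 (Bayesian incentive-compatibility).** A policy, to which the principal commits in advance, is *BIC* if, when all units comply,

$$
\mathbb E[\langle v_i,\theta\rangle\mid R_{i-1},v_i,\hat d_i]
$$

is nonnegative on $\{\hat d_i=0\}$ and nonpositive on $\{\hat d_i=1\}$, for every $i$.

Units follow BIC policies. Richer messages add no power: by the tower property, best responses to them satisfy Definition 2.3 with $\hat d_i=d_i$.

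For a tolerance $x\in[0,1)$, we study

$$
\mathrm{OPT}(r,\eta,x)=\inf_{\text{instances}}\ \sup_{\text{BIC policies}}\Pr[\mathrm{Def}\le xr].
$$

The relevant scale is

$$
\Lambda=\frac{\eta r}{1+x\eta r},
$$

which equals $\eta r$ for full overlap. We will also use the constants

$$
q=\frac{C}{C+\Delta}=(1-\zeta)^\gamma,\qquad c=1-q(1-\zeta),\qquad H=\frac{C}{1-c}.
$$

They satisfy $\zeta<c<1$ and

$$
H(c-\zeta)=\Delta,\qquad 1-c=(1-\zeta)^{1+\gamma},\qquad L=\frac{c(1-\zeta)}{(1-c)\zeta}.\tag{1}
$$

## 3 The necessity of secrecy

We first show that no policy can overcome leaks once $\Lambda$ is large.

**Theorem 3.1.** There is a constant $A$, depending only on $\Delta/C$ and $\zeta$, such that whenever $\Lambda\ge2$,

$$
\mathrm{OPT}(r,\eta,x)\le A\,\Lambda^{-\gamma}(\log\Lambda)^{15\gamma+1}.
$$

This holds even if the principal knows both $\theta^{(0)}$ and $\theta^{(1)}$ in advance.

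In the hard instance, each latent direction benefits from control when a hidden state $\omega$ falls in a certain set. A unit complies only if it assigns that set probability at least about $c$. Leaks force almost all units to hold one of a few public beliefs. The next lemma limits how many sets those beliefs can cover.

### 3.1 An inequality for posterior beliefs

Let $\lambda_p$ be the law of a random subset of $[m]$ that contains each element independently with probability $p$.

**Lemma 3.2.** Let $\omega$ be a random element of $[m]$. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{K-1}$ be a filtration, and let $\rho_k$ be the conditional law of $\omega$ given $\mathcal F_k$. For $0<p<c'<1$, put

$$
U=\{S\subseteq[m]:\rho_k(S)<c'\text{ for all }0\le k<K\}.
$$

If $\beta>0$ and $(1-p)^{1+\beta}>1-c'$, then

$$
\mathbb E\big[\lambda_p(U)^{-\beta}\big]\le\frac{c'-p}{(1-p)^{1+\beta}-(1-c')}.
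$$

*Proof.* Let $U_k$ be defined like $U$ using only $\rho_0,\dots,\rho_k$, and let $U_{-1}$ contain all sets. Put

$$
u_k=\lambda_p(U_k),\qquad z_k=\lambda_p\{S\in U_k:\omega\notin S\},\qquad u_*=u_{K-1}.
$$

Since $\emptyset\in U$, we have $u_*\ge(1-p)^m$, so every variable below is bounded.

The family $U_k$ is closed under taking subsets. Deleting $\omega$ therefore injects its members that contain $\omega$ into those that do not, and multiplies their mass by $(1-p)/p$. This gives a special case of Harris's inequality:

$$
(1-p)u_k\le z_k\le u_k.\tag{2}
$$

Also $0\le z_{k-1}-z_k\le u_{k-1}-u_k$. The family $U_{k-1}\setminus U_k$ is $\mathcal F_k$-measurable, and its members satisfy $\rho_k(S)\ge c'$. Hence

$$
\mathbb E[z_{k-1}-z_k\mid\mathcal F_k]\le(1-c')(u_{k-1}-u_k).\tag{3}
$$

Define a nondecreasing function $z$ on $[u_*,1]$ by linear interpolation of $z(u_k)=z_k$, and let

$$
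I=\int_{u_*}^1u^{-1-\beta}\,dz(u).
$$

The interval $[u_k,u_{k-1}]$ contributes $z_{k-1}-z_k$ times the average of $u^{-1-\beta}$ over that interval. This average is $\mathcal F_k$-measurable, so (3) yields

$$
\mathbb EI\le\frac{1-c'}{\beta}\big(\mathbb Eu_*^{-\beta}-1\big).\tag{4}
$$

On the other hand, (2) and monotonicity give

$$
z(u)-z(u_*)\ge\big((1-p)u-u_*\big)_+.
$$

Both sides vanish at $u_*$. The weight $u^{-1-\beta}$ is positive and decreasing, so integration by parts gives

$$
I\ge(1-p)\int_{\min\{1,\,u_*/(1-p)\}}^1u^{-1-\beta}\,du
\ge\frac{1-p}{\beta}\big((1-p)^\beta u_*^{-\beta}-1\big).
$$

Take expectations, compare with (4), and rearrange. ∎

### 3.2 Proof of Theorem 3.1

Let $N=\lfloor\Lambda\rfloor$, so that $N\le r$. By enlarging $A$, we may assume that $N$ exceeds any given constant. Set

$$
\varepsilon=\frac1{\log N},\qquad m=\lceil\log^4N\rceil,\qquad p=\zeta+\varepsilon,\qquad c'=c-2\varepsilon,
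$$

$$
h=\lceil m/\varepsilon^2\rceil,\qquad K=h\lceil\gamma\log N\rceil,\qquad y=\frac{40Km^2}{N}.
$$

Note that $Km^2=O(\log^{15}N)$.

**Step 1: A set system.** Let $\mathcal U$ consist of all families of the form $\{S:\rho_k(S)<c'\text{ for }0\le k<K\}$, where the $\rho_k$ are arbitrary distributions on $[m]$. For $m\ge2$, affine half-spaces cut out at most $2^{m^2}$ subsets of $\{0,1\}^m$ (Cover, 1965). Thus $|\mathcal U|\le2^{Km^2}$.

There are sets $S_1,\dots,S_N\subseteq[m]$ such that:

* (a) $\zeta\le|S_g|/m\le\zeta+2\varepsilon$ for every $g$;
* (b) every $U\in\mathcal U$ with $\lambda_p(U)\ge y$ contains $S_g$ for more than $18K$ indices $g$.

This follows from the standard sampling argument for $\varepsilon$-nets. Draw the sets independently from $\lambda_p$. By Hoeffding's inequality, (a) fails with probability at most $2Ne^{-2\log^2N}$. A binomial variable with mean $a$ is at most $a/2$ with probability at most $e^{-a/8}$. So (b) fails with probability at most $2^{Km^2}e^{-5Km^2}$. These bounds sum to less than one.

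**Step 2: The instance.** Let $\mathcal D$ be uniform on the standard basis $e_1,\dots,e_r$. A unit with latent factor $e_j$ is of *kind* $j$, so the deficit is the number of kinds with no donor. Choose a map $g:[r]\to[N]$ that takes each value at least $r/(2N)$ times.

Draw $\omega$ uniformly from $[m]$ and, independently, i.i.d. uniform signs $\sigma_j$. Set

$$
\theta_j^{(1)}=H\big(c-\mathbf 1\{\omega\in S_{g(j)}\}\big),\qquad \theta^{(0)}_j=\varepsilon H\sigma_j.
$$

Then $Z_j=C$ when $\omega\in S_{g(j)}$. By (a) and (1), Assumption 2.2 holds.

Fix a BIC policy. Let $\nu_i$ be the law of $\omega$ given $R_i$, and let $\nu_i^+$ be its law given $(R_{i-1},v_i,d_i)$. Because the leak coin is fresh, $\nu_i=\nu_i^+$ if unit $i$ leaks and $\nu_i=\nu_{i-1}$ otherwise. If unit $i$ is a donor of kind $j$, then BIC requires

$$
\nu_i^+(S_{g(j)})\ge c-\varepsilon.\tag{5}
$$

**Step 3: The public belief makes few large moves.** Define *checkpoints* by $\tau_0=0$ and

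$$
\tau_{k+1}=\inf\{i>\tau_k:\mathrm{TV}(\nu_i,\nu_{\tau_k})>\varepsilon\}.
$$

Let $\rho_k=\nu_{\tau_k}$, using the martingale limit if $\tau_k=\infty$. Let $\mathcal F_k$ be the $\sigma$-field of the record stopped at $\tau_k$. By optional stopping, $\rho_k$ is the law of $\omega$ given $\mathcal F_k$.

Martingale increments are orthogonal and $\|\rho_l\|_2\le1$, so

$$
\mathbb E\Big[\sum_{l\ge k}\|\rho_{l+1}-\rho_l\|_2^2\ \Big|\ \mathcal F_k\Big]\le1.
$$

Every term with $\tau_{l+1}<\infty$ is at least $4\varepsilon^2/m$. Hence $\Pr[\tau_{k+h}<\infty\mid\mathcal F_k]\le1/4$. Iterating gives

$$
\Pr[\tau_K<\infty]\le N^{-\gamma}.
$$

**Step 4: Few units disagree with the public.** Call unit $i$ *surprising* if $\mathrm{TV}(\nu_i^+,\rho_k)>\varepsilon$, where $\tau_k$ is the last checkpoint before $i$. A surprising unit that leaks creates a checkpoint. So if $\tau_K=\infty$, fewer than $K$ surprising units leak.

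Whether a unit is surprising is determined before its coin is tossed. The coins of successive surprising units, padded with independent coins if necessary, are therefore i.i.d. Bernoulli$(\eta)$. The first $\lceil8K/\eta\rceil$ of them contain fewer than $K$ successes with probability at most $e^{-K}\le N^{-\gamma}$.

Thus, with probability at least $1-2N^{-\gamma}$,

$$
\tau_K=\infty\quad\text{and at most }9K/\eta\text{ units are ever surprising.}\tag{6}
$$

**Step 5: Conclusion.** Let $U=\{S:\rho_k(S)<c'\text{ for }0\le k<K\}$. Suppose that (6) holds and $\mathrm{Def}\le xr$. If $S_{g(j)}\in U$, then by (5) kind $j$ has either no donor or a surprising donor. The number of indices $g$ with $S_g\in U$ is therefore at most

$$
\frac{2N}{r}\Big(xr+\frac{9K}{\eta}\Big)\le\frac{18KN}{\Lambda}\le18K.
$$

By (b), $\lambda_p(U)<y$.

Take $\beta=\gamma-A_1\varepsilon$ for a constant $A_1$. By (1), the function

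$$
\varepsilon\mapsto(1-\zeta-\varepsilon)^{1+\gamma-A_1\varepsilon}-(1-c+2\varepsilon)
$$

vanishes at zero. For $A_1$ large enough, its derivative there exceeds one. So for large $N$, the denominator in Lemma 3.2 is at least $\varepsilon$. Markov's inequality now gives

$$
\Pr[\mathrm{Def}\le xr]\le2N^{-\gamma}+\frac{y^\beta}{\varepsilon}
\le N^{-\gamma}\Big(2+e^{A_1}(40Km^2)^\gamma\log N\Big).
$$

Since $Km^2=O(\log^{15}N)$, this proves the theorem. ∎

**Consequence for estimation.** Fix $\delta>0$, take $x>0$ small enough in terms of $\delta$, and suppose that $\eta r\ge1/x$. Then $1/(2x)\le\Lambda\le1/x$. In the instance above, with probability at least $1-\delta$, more than an $x$ fraction of the population has no donor of its kind.

A principal who learns only from outcomes has no information about $\sigma_j$ for these kinds. Any estimate of their counterfactual has conditional expected error at least $\varepsilon H\ge H/\log(1/x)$. A leak rate of order $1/r$ can therefore cause constant error on a constant fraction of units.

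## 4 Incentivized exploration with leaks

Hidden exploration needs about $rL$ discreet recommendations, which is too many to keep secret when $\eta r$ is large. Our policy first reduces the missing dimension using only public announcements.

In each round, the principal publishes either its real estimate $Z$ or a *decoy*, which is an independent draw from the same law. It then recruits the units for which the published model favors control. Afterwards it discloses which case occurred. If the model was a decoy, beliefs return exactly to the prior, and the principal keeps the new donors.

For $z\in\mathbb R^r$, let $W(z)$ be the smallest subspace containing $\mathcal D$-almost every $v$ with $\langle v,z\rangle\ge C$. To *halt* means to publish $Z$ and from then on recommend control exactly when $\langle v_i,Z\rangle\ge0$.

> **Algorithm 1: Incentivizing overlap with decoy models**
>
> **Input:** number of rounds $B\ge0$. Initialize $W=\{0\}$.
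>
> **Public stage.** For $b=1,\dots,B$:
> 1. With probability $q$, let $Z_b$ be a fresh decoy. Otherwise let $Z_b=Z$. Publish $Z_b$.
> 2. Recommend control exactly when $\langle v_i,(1-q)Z_b+q\mu\rangle\ge0$. Continue until this round's arrivals with $\langle v_i,Z_b\rangle\ge C$ span $W(Z_b)$.
> 3. Replace $W$ by $W+W(Z_b)$. Disclose whether $Z_b$ was a decoy, and halt if it was not.
>
> **Hidden stage.** While $W\ne\mathbb R^r$, for each arriving unit:
> 1. If $v_i\in W$, recommend treatment.
> 2. Otherwise the unit is a *candidate*. With probability $1/L$, *explore*: recommend control and replace $W$ by $W+\operatorname{span}(v_i)$. With the remaining probability, recommend control exactly when $\langle v_i,Z\rangle\ge C$.
> 3. If the unit is a candidate and leaks, halt.
>
> Halt once $W=\mathbb R^r$.

**Theorem 4.1 (Informal; detailed version in Theorem A.1).** Algorithm 1 is BIC on every instance. For a suitable $B$, it achieves $\mathrm{Def}\le xr$ with probability $\Omega((1+\Lambda)^{-\gamma})$. With $B=0$, it achieves overlap with probability at least $1-L\eta r$.

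*Proof sketch.* In round $b$, the posterior mean of $\theta$ is $(1-q)Z_b+q\mu$. So every unit with $\langle v_i,Z_b\rangle\ge C$ accepts control. Each round is a decoy with probability $q$, and $B$ decoys leave at most $r(1-\zeta)^B$ missing dimensions in expectation. Shrinking the deficit by a factor of $\Lambda$ thus succeeds with probability about $\Lambda^{-\gamma}$. At that point either the deficit is within tolerance, or the hidden stage is likely to finish before a candidate leaks. Appendix A gives the full proof. ∎

Combining the two theorems gives our main result.

**Corollary 4.2.** For all $C,\Delta>0$ and $\zeta\in(0,1)$, uniformly over $r,\eta,x$ with $\Lambda\ge2$,

$$
\Omega\big(\Lambda^{-\gamma}\big)\le\mathrm{OPT}(r,\eta,x)\le O\big(\Lambda^{-\gamma}(\log\Lambda)^{15\gamma+1}\big).
$$

In particular, for every fixed $\eta>0$, the minimax probability of overlap is $r^{-\gamma+o(1)}$.

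## 5 Independent latent directions

Call an instance *independent* if $\mathcal D$ is supported on $e_1,\dots,e_r$ and the coordinates of $Z$ are independent. The basic example is the *two-point instance*

$$
\theta_j^{(1)}=H(c-G_j),\qquad\theta_j^{(0)}=\varepsilon H\sigma_j,\tag{7}
$$

where the $G_j$ are Bernoulli$(\zeta)$, the $\sigma_j$ are uniform signs, and all are independent.

One might expect public persuasion of $r$ independent kinds to succeed with exponentially small probability. This is true for a single public signal about $Z$. If such a signal persuades every kind in (7) on an event $E$, then $\mathbb E[\sum_jG_j\mid E]\ge cr$. Jensen's inequality and Hoeffding's lemma then give $\Pr[E]\le e^{-2r(c-\zeta)^2}$.

A sequence of announcements removes the dependence on $r$ entirely. Define

$$
\ell=\Big\lceil\frac1\zeta-\frac1c\Big\rceil,\qquad
\kappa=c\Big(\frac1\zeta-\ell\Big)\in(1-c,1],\qquad
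w=\frac{(1-c)^\ell}{\kappa}.
$$

**Theorem 5.1.** On every independent instance, for every $r$ and $\eta$, some BIC policy achieves overlap with probability at least $w$. For $\eta=1$, no larger constant has this property. Moreover,

$$
e^{-(L-1)}\le w\le e^{-(1-c)(L-1)}.
$$

*Proof sketch.* Independent decoys cover the same kinds repeatedly. Under an independent prior, the principal can instead partition the kinds into $\ell+1$ groups in a way that hides which group benefits from control. It then recruits one group at a time. The matching bound is a weighted sum of the incentive constraints of successive new donors. See Appendix B.1. ∎

Independence also lets hidden exploration withstand a constant leak rate. The threshold is the reciprocal of the batch size.

**Theorem 5.2.** If $\eta\le1/L$, then on every independent instance BIC policies achieve overlap with probability arbitrarily close to one. If $\eta>1/L$, this fails on an instance with $r=1$.

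The proof is in Appendix B.2. Together, these theorems show that the decay in Theorem 3.1 is not caused by the number of donors alone. It requires correlation between directions.

## 6 Conclusion

We determined, up to logarithmic factors, how likely a principal can make overlap when treatment choices leak. For general priors, a leak rate much larger than $1/r$ can make overlap unlikely, and decoy models attain the best possible exponent. For independent priors, the loss is bounded uniformly in the rank, and we computed it exactly under full publicity.

Several questions remain open. We have not closed the logarithmic gap in Corollary 4.2. Our policies use a known common prior and observed latent factors, and it would be useful to remove both requirements. It is also natural to ask how the exponent changes for synthetic interventions, where overlap is needed under several treatments.

## A Appendix for Section 4: Incentivized exploration with leaks

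**Theorem A.1.** On every instance and for every $B\ge0$, Algorithm 1 is BIC and

$$
\Pr[\mathrm{Def}\le xr]\ge q^B\Big(1-(1-\zeta)^B\min\{1/x,\ L\eta r\}\Big),\tag{8}
$$

where $1/0=\infty$. If $B$ is the least nonnegative integer with $4L\Lambda(1-\zeta)^B\le1$, this probability is at least $\frac q2(1\vee4L\Lambda)^{-\gamma}$.

*Proof.* We verify incentives conditionally on more information than the unit has, including the stage in which it arrives. Definition 2.3 then follows from the tower property. Throughout the incentive analysis, we condition on all arrivals and leak coins, which are independent of $\theta$.

**Incentives in the public stage.** Condition on $Z_1,\dots,Z_b$ and on the first $b-1$ announcements being decoys. This determines whether unit $i$ arrives in round $b$. If it does, it also determines the record and the recommendation.

The announcement $Z_b$ has the same law whether or not it is a decoy, so it is still a decoy with probability $q$. The conditional mean of $\theta$ is therefore $(1-q)Z_b+q\mu$, and the recommendation is a best response. A unit with $\langle v_i,Z_b\rangle\ge C$ becomes a donor, since its expected gain is at least $(1-q)C-q\Delta=0$.

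**Incentives in the hidden stage.** Condition on the $B$ announcements, on their all being decoys, and on the explore coins of earlier units. All of this is independent of $(\theta,Z)$. It determines $W$ and whether the algorithm has halted. If it has not halted, then no candidate has leaked, so the record is determined too.

A non-candidate therefore has expected gain $\langle v_i,\mu\rangle<0$ and accepts treatment. For a candidate, under the same conditioning,

$$
\mathbb E\big[\langle v_i,\theta\rangle\mathbf 1\{\hat d_i=0\}\big]\ge-\frac\Delta L+\Big(1-\frac1L\Big)C\zeta=0.
$$

Subtracting the left side from $\langle v_i,\mu\rangle<0$ shows that a recommendation of treatment is also followed.

**Incentives after halting.** The policy depends on $\theta$ only through $Z$. Given $Z$ and the history of recommendations, the mean of $\theta$ is $Z$, so the recommendations are best responses.

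**Progress in the public stage.** Every proper subspace of $W(z)$ misses a part of $\{v:\langle v,z\rangle\ge C\}$ with positive $\mathcal D$-measure. So each round ends almost surely, and $W$ always lies in the donors' span.

By Fubini's theorem and Assumption 2.2, $\Pr[v\in W(Z)]\ge\zeta$ for $\mathcal D$-almost every $v$. Since $\mathcal D$ is not concentrated on a proper subspace, some basis of $\mathbb R^r$ consists of such vectors.

Let $E$ be the event that all $B$ announcements are decoys, so $\Pr[E]=q^B$. Given $E$, they are independent copies of $Z$. Each basis vector then lies outside all the $W(Z_b)$ with probability at most $(1-\zeta)^B$. The codimension $M$ of $W$ after the public stage therefore satisfies

$$
\mathbb E[M\mid E]\le r(1-\zeta)^B.
$$

Since $\mathrm{Def}\le M$, Markov's inequality gives $\Pr[\mathrm{Def}>xr\mid E]\le(1-\zeta)^B/x$.

**Progress in the hidden stage.** Each candidate lowers the codimension by one with probability $1/L$. The expected number of candidates, given $E$ and $M$, is thus at most $LM$. If no candidate leaks, overlap is reached almost surely. Each candidate leaks with probability $\eta$, so

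$$
\Pr[\mathrm{Def}>0\mid E]\le L\eta r(1-\zeta)^B.
$$

Together with the previous bound, this proves (8).

Finally, $\min\{1/x,L\eta r\}\le2L\Lambda$. For the stated $B$, the right side of (8) is therefore at least $q^B/2$. If $B\ge1$, minimality gives $q^{B-1}=(1-\zeta)^{\gamma(B-1)}>(4L\Lambda)^{-\gamma}$. ∎

## B Appendix for Section 5: Independent latent directions

In this appendix, $Z_j$ denotes the $j$th coordinate of $Z$. By thinning the events $\{Z_j\ge C\}$ with independent coins, the principal can generate i.i.d. Bernoulli$(\zeta)$ variables $G_j$ such that $G_j=1$ implies $Z_j\ge C$. Both policies below depend on $\theta$ only through $G=(G_1,\dots,G_r)$.

By independence, a unit of kind $j$ that assigns probability $s$ to $G_j=1$ has expected gain

$$
a_j(s)=s\,\mathbb E[Z_j\mid G_j=1]+(1-s)\,\mathbb E[Z_j\mid G_j=0].
$$

This function is affine, with $a_j(1)\ge C$ and $a_j(\zeta)=\mu_j\in[-\Delta,0)$, so it is increasing. Since $c=(1-q)+q\zeta$, we have $a_j(c)\ge(1-q)C-q\Delta=0$. Thus

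$$
\text{the unit accepts control if }s\ge c,\text{ and accepts treatment if }s\le\zeta.\tag{9}
$$

### B.1 Proof of Theorem 5.1

**The policy.** Consider the following joint law. Draw a secret index $J\in[\ell+1]$ with

$$
\Pr[J\ge b]=(1-c)^{b-1}\quad(1\le b\le\ell),\qquad\Pr[J=\ell+1]=w.
$$

This is a valid distribution because $\kappa>1-c$. Independently, give the kinds i.i.d. *labels*. Each label $b\le\ell$ has probability $\zeta$, and label $\ell+1$ has probability $1-\ell\zeta=\kappa\zeta/c$.

Given $J$ and the labels, draw the $G_j$ independently. A kind with label $b$ has $G_j=1$ with probability $f(J,b)$, where

$$
f(J,b)=\mathbf 1\{b=J\}\quad(J\le\ell),\qquad
f(\ell+1,b)=\begin{cases}0,&b<\ell,\\1-\kappa,&b=\ell,\\c,&b=\ell+1.\end{cases}
$$

For each $J$, the average of $f(J,\cdot)$ over a random label is $\zeta$. So $G$ has its correct i.i.d. law. The principal can therefore realize this joint law by sampling $J$ and the labels conditionally on the actual $G$.

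The principal publishes the labels and runs rounds $b=1,\dots,J$. Round $b$ lasts until a unit of every kind with label $b$ has arrived during it. The principal then discloses whether $J=b$. At all times it recommends a best response to the published information, breaking ties toward control. The choices reveal nothing further about $\theta$, so the policy is BIC for every $\eta$.

During round $b$, the public knows the labels and that $J\ge b$. For a kind with label $b$, the probability of $G_j=1$ is:

* $\Pr[J=b\mid J\ge b]=c$, if $b<\ell$;
* $1-\kappa\Pr[J=\ell+1\mid J\ge\ell]=c$, if $b=\ell$;
* $f(\ell+1,\ell+1)=c$, if $b=\ell+1$.

By (9), every such kind supplies a donor. Overlap therefore holds when $J=\ell+1$, which has probability $w$.

**Optimality.** Take $\eta=1$, the instance (7), and any BIC policy. Let $j_1,\dots,j_M$ be the kinds that supply a donor, in the order of their first donors. The event that unit $i$ is the first donor of the $t$th such kind is determined by $(R_{i-1},v_i,d_i)$. Summing its incentive constraint over $i$ gives

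$$
\mathbb E\big[(G_{j_t}-c+\varepsilon)\mathbf 1\{M\ge t\}\big]\ge0\qquad(t\in[r]).\tag{10}
$$

Let $\phi(s)=(1-c)^{-\min\{\lceil s/\zeta\rceil,\ell\}}$ for $s>0$, and $\phi(s)=0$ otherwise. Put $\Phi(s)=\int_0^s\phi$ and $\phi_t=\Phi(t/r)-\Phi((t-1)/r)$. The weights $\phi_t$ are nondecreasing. With $\bar G=\frac1r\sum_jG_j$, at most $r\bar G$ of the $G_{j_t}$ equal one, so

$$
\sum_{t\le M}\phi_tG_{j_t}\le\Phi(M/r)-\Phi(M/r-\bar G).
$$

Define $\Psi(s)=(1-c)\Phi(s)-\Phi(s-\zeta)$. Sum (10) with weights $\phi_t$. Since $\Phi$ is $(1-c)^{-\ell}$-Lipschitz and $\mathbb E|\bar G-\zeta|\le r^{-1/2}$, we obtain

$$
\mathbb E\Psi(M/r)\ge-(1-c)^{-\ell}\big(\varepsilon+r^{-1/2}\big).
$$

We have $\Psi(0)=0$. The slope of $\Psi$ is $1$ on $(0,\zeta)$, zero on $(\zeta,\ell\zeta)$, and $-c(1-c)^{-\ell}$ on $(\ell\zeta,1)$. Hence $\Psi\le\zeta$ on $[0,1]$ and $\Psi(1)=\zeta-\zeta/w$. It follows that

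$$
\Pr[M=r]\le w+\frac{w\,(\varepsilon+r^{-1/2})}{\zeta(1-c)^\ell}.
$$

Letting $r\to\infty$ and $\varepsilon\to0$ shows that $w$ cannot be improved.

**Size of $w$.** Write

$$
-\log w=(\ell-1)\log\frac1{1-c}+\log\frac\kappa{1-c}.
$$

Apply $1-1/s\le\log s\le s-1$ to both terms, and use $1-c<\kappa\le1$. This gives

$$
\ell c+\kappa-1\le-\log w\le\frac{\ell c+\kappa-1}{1-c}.
$$

By (1), $\ell c+\kappa-1=c/\zeta-1=(1-c)(L-1)$. ∎

### B.2 Proof of Theorem 5.2

**The case $\eta\le1/L$.** For $\eta=0$, use Theorem A.1 with $B=0$. Otherwise, the policy uses the favorable event sparingly, so that a leaked choice of treatment reveals little. Bahar et al. (2016) use a similar idea to handle highly visible agents.

Fix $\alpha\in(0,1)$ and run the following independently for each kind $j$. Number its units $n=1,2,\dots$, and let $k_n$ count the leaks among the first $n-1$ of them. Put

$$
s_n=\frac\alpha L\sum_{l\le n}(1-\alpha)^{k_l},\qquad s_0=0,
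$$

and draw $\xi$ uniformly from $[0,1]$. Until a donor of this kind leaks:

* if $G_j=1$, recommend control to each unit independently with probability $\alpha$;
* if $G_j=0$, recommend control to unit $n$ exactly when $s_{n-1}\le\xi<s_n$.

After a donor leaks, recommend control exactly when $G_j=1$. These later recommendations reveal $G_j$ and are followed, by (9).

For the earlier recommendations, condition on all arrivals and leak coins. The records of other kinds are then independent of $G_j$.

Consider the event that no earlier donor of kind $j$ leaked and unit $n$ is recommended control. Its probability is $\alpha(1-\alpha)^{k_n}$ if $G_j=1$, and at most $1/L$ times this if $G_j=0$. The posterior odds of $G_j=1$ are at least $L\zeta/(1-\zeta)=c/(1-c)$, so the unit complies.

The corresponding event for a recommendation of treatment has probability $(1-\alpha)^{k_n+1}$ if $G_j=1$. If $G_j=0$, its probability is at least

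$$
1-\frac\alpha L\sum_{k=0}^{k_n}(1-\alpha)^k\ge(1-\alpha)^{k_n+1}.
$$

The posterior probability of $G_j=1$ is then at most $\zeta$, so the unit again complies.

If $G_j=1$, kind $j$ supplies a donor almost surely. If $G_j=0$, it does so whenever $\xi<s_\infty$. Now

$$
s_\infty=\frac\alpha L\sum_{k\ge0}(1-\alpha)^k\Gamma_k,
$$

where the $\Gamma_k=\#\{n:k_n=k\}$ are i.i.d. geometric with mean $1/\eta$. So $s_\infty$ has mean $1/(\eta L)\ge1$ and variance at most $\alpha/(\eta L)^2$. Overlap fails with probability at most

$$
r\,\mathbb E(1-s_\infty)_+\le\frac{r\sqrt\alpha}{\eta L},
$$

which tends to zero with $\alpha$.

**The case $\eta>1/L$.** Take (7) with $r=1$ and any BIC policy. Let $M$ count the donors up to and including the first one that leaks, or all donors if none leaks. Each donor leaks with probability $\eta$, so $\mathbb E[M\mid G_1]\le1/\eta$.

Whether unit $i$ is counted in $M$ is determined by $(R_{i-1},d_i)$. Summing incentive constraints gives $\mathbb E[(G_1-c+\varepsilon)M]\ge0$. Therefore

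$$
\Pr[\text{overlap}\mid G_1=0]\le\mathbb E[M\mid G_1=0]\le\frac{\zeta(1-c+\varepsilon)}{\eta(1-\zeta)(c-\varepsilon)}.
$$

By (1), the right side tends to $1/(\eta L)<1$ as $\varepsilon\to0$. For small enough $\varepsilon$, the probability of overlap is thus bounded away from one over all BIC policies. ∎
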